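# Sharp approximation bounds for norm constrained deep neural networks with random layers

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the approximation of $r$-smooth functions of $d$ variables, with $d\ge5$ and $r<d/2$, by deep networks of width $W$ whose layer norms have product at most $K$. Only the last $s$ layers are fitted to the target, and the others are sampled from an arbitrary distribution. We prove a lower bound on the error for every $s$, every width and the usual activation functions. For $s\ge2$ we match it at all widths from polynomial upwards, up to an arbitrarily small loss in the exponent, with ReLU networks in which a single layer is fitted. For $s=1$ and subexponential width, the exact exponent is $2r/(d+3-2r)$ at every fixed depth, so random depth gains nothing. For every $s\ge1$, the Rademacher exponent $2r/(d-2r)$ can be approached if and only if $\log W$ reaches, in exponent, the power $(4/d)^s$ of the metric entropy of the target class.

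**Keywords:** Approximation theory; Deep learning; Norm constraints; Random features. *MSC:* 41A25, 41A46, 68T07.

## 1. Introduction

A neural network of depth $L$ and width $W$ is a function
$$\phi=\ell_L\circ\sigma_{L-1}\circ\ell_{L-1}\circ\cdots\circ\sigma_0\circ\ell_0,\qquad \ell_i(u)=A_iu+b_i,$$
with at most $W$ neurons in each hidden layer, where each $\sigma_i$ applies activation functions entrywise. We measure its weights by
$$\kappa(\phi)=\prod_{i=0}^L\max\{1,\|(A_i,b_i)\|\},$$
where $\|\cdot\|$ is the largest $1$-norm of a row. The targets belong to the unit Hölder ball $\mathrm{Lip}_r$ on $Q=[0,1]^d$.

Often only the last layers of a network are fitted to the target. The next definition describes this situation.

**Definition 1.1.** Let $1\le s\le L$. The *backbone* of $\phi$ consists of $\ell_0,\dots,\ell_{L-s}$ and their activations. The *head* consists of the remaining $s$ layers. We set
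$$\mathcal E_s(W,L,K)=\inf_{\text{backbone}}\ \sup_{f\in\mathrm{Lip}_r}\ \inf_{\text{head}:\ \kappa(\phi)\le K}\ \|f-\phi\|_{L^\infty(Q)} .$$

The case $s=1$ is that of deep random features, with the best possible choice of features.

Without a norm constraint, the approximation of $\mathrm{Lip}_r$ by ReLU networks is well understood; see Yarotsky (2017) and Nagler (2026). Jiao, Wang and Yang (2023) studied the constraint $\kappa(\phi)\le K$. For fully fitted ReLU networks they proved the upper bound $K^{-r/(d+1)}$ and, by Rademacher complexity, the lower bound $(K^2L)^{-r/(d-2r)}$. Yang and Zhou (2023), building on Bach (2017), reached $K^{-2r/(d+3-2r)}$ with one hidden layer. The preprint arXiv:2612.20642 proves the matching shallow lower bound and a depth separation. Nakhleh and Nowak (2026) showed that, in one variable, depth enlarges the ReLU class by at most a constant factor.

Approximation by random features was studied by Rahimi and Recht (2008). Yehudai and Shamir (2019) proved that such features approximate single neurons poorly in high dimension. He, Lao, Lu and Zhang (2026) consider the passage from random features to fully trainable networks.

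Maiale, Trofimova and De Marinis (2025) combined depth, general activations, random weights and the norm constraint. In their random construction, the target enters only through the final linear combination. Their bound $W^{-r/d}+K^{-1}$ is stated for $K\gtrsim W$, so it yields at most the rate $K^{-r/d}$. Their lower bound does not distinguish random layers from fitted ones. This leaves open how much accuracy is lost by sampling a layer instead of fitting it, and whether depth or width can repair the loss.

In this paper we answer these questions with one explicit rate, given in (2.1). It has three consequences.

- **Random depth is useless.** If only the output layer is fitted and the width is subexponential, no backbone has a better exponent than one hidden layer with uniform random weights.
- **Only the earliest fitted layer matters.** Fitting the $s$-th layer from the output, and no other, gives the same exponent as fitting all of the last $s$ layers.
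- **Width replaces fitting at an exact exponential price.** Let $n=\varepsilon^{-d/r}$, the order of the metric entropy of $\mathrm{Lip}_r$. To reach accuracy $\varepsilon$ with essentially the least norm that any network of bounded depth can have, the necessary and sufficient width is $\exp\big(n^{(4/d)^s+o(1)}\big)$.

We know of no earlier matching bounds for a deep backbone that is independent of the target under this constraint.

### 1.1. Outline of the paper

Section 2 collects the tools and states the results. Section 3 proves the upper bound by a recursion over scales. Section 4 proves the lower bound by showing that the same recursion limits the Gaussian complexity. Section 5 treats one uniformly sampled layer with an arbitrary Lipschitz activation. Section 6 lists what remains open.

## 2. Preliminaries

We fix $d\ge5$ and $0<r<d/2$. The class $\mathrm{Lip}_r$ consists of the restrictions to $Q$ of functions on $\mathbb R^d$ with two properties. Their derivatives of order at most $\lceil r\rceil-1$ are bounded by $1$. Those of top order are Hölder continuous with exponent $r-\lceil r\rceil+1$ and constant $1$.

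Constants $c,C>0$ may change from line to line. They never depend on $K$, $W$, the backbone, the target or the scale parameter $N$. We write $X\lessapprox Y$ for $X\le C(\log 2N)^CY$, and $t_+=\mathrm{ReLU}(t)$.

### 2.1. Neural networks

As in Maiale et al. (2025), each hidden neuron may apply either a given activation $\sigma$ or ReLU.

**Assumption 2.1.** The function $\sigma$ is Lipschitz, and $\sigma'$ has bounded variation on $\mathbb R$.

This covers ReLU, leaky ReLU, ELU, GELU, SiLU, softplus, the logistic function and tanh.

We say that $g$ has *cost* $\Lambda\ge1$ if $g/\Lambda$ is computed on $Q$ by a ReLU network all of whose layers have norm at most $1$. Rescaling the output layer then gives $\kappa(g)\le\Lambda$. The following operations are standard; compare Jiao et al. (2023).

**Proposition 2.1.**

(i) *Padding.* Layers can be inserted at the input without changing the cost.

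(ii) *Linear combination.* If the $g_i$ have equal depths and costs $\Lambda_i$, then $\sum a_ig_i$ has cost $\max\{1,\sum|a_i|\Lambda_i\}$. The widths add.

(iii) *Ridge functions.* Let $u\in C^2[-\sqrt d,\sqrt d]$ and $\|\omega\|_2=1$. Then $u(\omega\cdot x)$ is within $C\|u''\|_\infty n^{-2}$ of a network with one hidden layer of width $n$ and cost $C(1+\|u\|_\infty+\|u'\|_\infty+\|u''\|_1)$.

(iv) *Product.* Let $g_1,g_2$ have equal depths and cost $\Lambda$, and be bounded by $\lambda\ge1$. One more hidden layer of width $4n$ gives $g_1g_2$ within $\lambda^2n^{-2}$, at cost $C\lambda^2\Lambda$. The new output layer depends only on $\lambda$ and $n$.

*Proof.* For (i), use $x_+=x$ on $Q$. For (ii), place the networks side by side and recall that the norm is a maximum over rows.

For (iii), interpolate $u$ linearly at equally spaced knots. The interpolant is a constant plus a combination of functions $(t-b)_+$ with $|b|\le\sqrt d$. Its coefficients have absolute sum at most $\|u'\|_\infty+\|u''\|_1$.

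For (iv), write $4g_1g_2=(g_1+g_2)^2-(g_1-g_2)^2$ and interpolate $t^2$ on $[-2\lambda,2\lambda]$. This uses neurons $(\pm g_1\pm g_2-b)_+$ with $0\le b\le2\lambda$, and coefficients of absolute sum at most $C\lambda$. After division by $4\lambda\Lambda$, each neuron has incoming norm at most $1$. ∎

A class $\mathcal G$ of continuous functions on $Q$ is *admissible* if it is absolutely convex, contains the constant $1$, and is uniformly bounded by $1$. Let $\mathcal G^+$ be the closed absolutely convex hull of $\{g_+:g\in\mathcal G\}$, which is again admissible. Let $\mathcal U_0$ be the absolutely convex hull of $1,x_1,\dots,x_d$, and let $\mathcal U_{j+1}=\mathcal U_j^+$.

**Proposition 2.2.**

(i) Under Assumption 2.1 there is $C_\sigma\ge1$ such that $\sigma(\Lambda g)\in C_\sigma\Lambda\,\mathcal G^+$ for all admissible $\mathcal G$, all $g\in\mathcal G$ and all $\Lambda\ge1$.

(ii) Every $g\in\mathcal U_j$ is a uniform limit of differences of two convex functions that are $1$-Lipschitz in each variable.

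*Proof.* (i) Let $\mu$ be the finite measure $d\sigma'$. For $|t|\le\Lambda$,
$$\sigma(t)=\sigma(0)+\sigma'(0+)\big(t_+-(-t)_+\big)+\int_{(0,\Lambda]}(t-b)_+\,d\mu(b)+\int_{[-\Lambda,0]}(b-t)_+\,d\mu(b).$$
Substitute $t=\Lambda g$ and note that $\pm(\Lambda g-b)\in2\Lambda\mathcal G$.

(ii) The property holds in $\mathcal U_0$. It is preserved by absolutely convex combinations, since a negative coefficient only exchanges the two convex parts. It is preserved by ReLU, since $(p_1-p_2)_+=\max\{p_1,p_2\}-p_2$. ∎

The last identity is familiar from the tropical description of ReLU networks (Zhang, Naitzat and Lim, 2018).

### 2.2. Gaussian complexity

For a bounded set $Z\subset\mathbb R^n$, let $w(Z)=\mathbb E\sup_{z\in Z}\langle\xi,z\rangle$, where $\xi$ is a standard Gaussian vector. Diameters are Euclidean unless we say otherwise. We use the following facts (Vershynin, 2018, Chapters 6 and 7).

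- **(G1)** $\operatorname{diam}Z\le Cw(Z)$, and $w(Z)\le C\operatorname{diam}Z\sqrt{\log|Z|}$ for finite $Z$.
- **(G2)** $w(F(Z))\le\mathrm{Lip}(F)\,w(Z)$ for Lipschitz maps $F$ (Sudakov–Fernique).
- **(G3)** For $k\ge1$, the set $Z$ is covered by at most $e^k$ balls of radius $Cw(Z)/\sqrt k$ (Sudakov).
- **(G4)** If $0\in Z$, passing to the closed absolutely convex hull at most doubles $w$.
- **(G5)** With independent signs in place of $\xi$, the expected supremum is at most $Cw(Z)$.

**Lemma 2.1.** Let $Z\subset\mathbb R^n$ be bounded and let $B>0$.

(i) Suppose that $w(Z)\le B$. For every integer $k\ge1$, the set $Z$ splits into at most $(9n)^k$ parts of diameter at most $CB/\sqrt k$ and $\ell_\infty$-diameter at most $CB/k$. For $k=1$, one part suffices.

(ii) Let $\gamma\ge1$ and $\operatorname{diam}Z\le B$. Suppose that, for every power of two $k\le2n$, the set $Z$ is covered by at most $e^{\gamma k}$ subsets of diameter at most $B/\sqrt k$. Then $w(Z)\le CB\sqrt\gamma\log(2n)$.

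*Proof.* (i) By (G3), cover $Z$ by balls of radius $\rho=CB/\sqrt k$. Subtract from each point the centre of its ball, and round the coordinates towards zero to multiples of $\rho/\sqrt k$. The resulting integer vector has squared Euclidean norm at most $k$, hence $1$-norm at most $k$. There are at most $(2n+1)^k$ such vectors. Group the points by ball and by integer vector. The last claim is (G1).

(ii) This is Dudley's chaining. Let $\pi_k(z)$ be a fixed representative of a subset that contains $z$, with $\pi_1$ constant. The increment $\pi_{2k}(z)-\pi_k(z)$ takes at most $e^{3\gamma k}$ values, of norm at most $2B/\sqrt k$. By (G1), it contributes at most $CB\sqrt\gamma$. Once $k\ge n$, the remainder contributes at most $\mathbb E\|\xi\|_2\,B/\sqrt k\le B$. ∎

**Lemma 2.2.** Let $j\le L$, and let $X\subset Q$ have $n$ points. Then $w(\mathcal U_j|_X)\le C\sqrt n$. For $1\le k\le2n$, the set $\mathcal U_j|_X$ is covered by $\exp(Ck\log^22n)$ sets of $\ell_\infty$-diameter at most $k^{-1/2}$. Here $C$ depends on $L$.

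*Proof.* The first bound holds for $j=0$ by (G1) and (G4). Each further step at most doubles it, by (G2) and (G4).

If $v$ points are shattered with margin $\varepsilon$, then the first bound and (G5) give $v\varepsilon\le C\sqrt v$. So the fat-shattering dimension at scale $\varepsilon$ is at most $C\varepsilon^{-2}$.

We now apply a theorem of Alon et al. (1997); see also Anthony and Bartlett (1999, Theorem 12.8). A $[-1,1]$-valued class on $n$ points whose fat-shattering dimension at scale $c\varepsilon$ is at most $v$, with $v\ge1$, is covered by $\exp(Cv\log^2(2n/\varepsilon))$ sets of $\ell_\infty$-diameter $\varepsilon$. Take $\varepsilon=k^{-1/2}$. ∎

### 2.3. Main results

For $s\ge1$, define $q,\alpha,\beta$ by
$$q=\Big(\frac d4\Big)^{s-1},\qquad \frac1\alpha=\frac{2q}3+\frac{2(q-1)}{d-4},\qquad\frac1\beta=q+\frac{2(q-1)}{d-4}.$$
With $H=\log W$, our rate is
$$R_s(W,K)=\max\Big\{\big(KH^{\alpha q/3}\big)^{-\frac{2r}{d+2\alpha-2r}},\ \big(KH^{\beta q/4}\big)^{-\frac{2r}{d+2\beta-2r}},\ K^{-\frac{2r}{d-2r}}\Big\}.\tag{2.1}$$
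The three terms dominate in turn as the width grows. For example,
$$R_1=\max\Big\{(K^2\log W)^{-\frac r{d+3-2r}},\ \big(K^2\sqrt{\log W}\big)^{-\frac r{d+2-2r}},\ K^{-\frac{2r}{d-2r}}\Big\}.$$

**Theorem 2.1.** Let $s\ge1$ and $K,W\ge3$, and let Assumption 2.1 hold.

(i) **Upper bound.** Suppose that $s\ge2$, or that $s=1$ and $\log W\ge K^{8/(d-2r)}$. For every $\eta\in(0,1)$ there are $L_0$ and $C$ such that, for $L\ge L_0$ and $W\ge K^C$,
$$\mathcal E_s(W,L,K)\le C\,R_s(W,K)^{1-\eta}.$$
The networks use only ReLU, and only the layer $\ell_{L-s+1}$ depends on the target.

(ii) **Lower bound.** For every $L\ge s$ and $\delta\in(0,1)$ there is $C$ with the following property. For every probability distribution on backbones there is $f\in\mathrm{Lip}_r$ such that, with probability at least $1-\delta$, every head with $\kappa(\phi)\le K$ satisfies
$$\|f-\phi\|_\infty\ge\frac{R_s(W,K)}{C\log^CK}.$$
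In particular, the same lower bound holds for $\mathcal E_s(W,L,K)$.

For $s=1$ and moderate widths, the matching upper bound needs neither depth nor ReLU neurons.

**Theorem 2.2.** Let $\sigma$ be any non-affine Lipschitz function. For all large $K$ there is $\Lambda\asymp K^{2/(d+3-2r)}$ with the following property. Let $W\ge K^C$, and draw $(w_i,b_i)_{i\le W}$ independently and uniformly from $[-\Lambda,\Lambda]^{d+1}$. With probability at least $1-e^{-\sqrt W}$, every $f\in\mathrm{Lip}_r$ admits $\phi=\sum_ia_i\sigma(w_i\cdot x+b_i)$ with
$$\kappa(\phi)\le K,\qquad\|f-\phi\|_\infty\le CK^{-\frac{2r}{d+3-2r}}.$$

**Corollary 2.1.** Let Assumption 2.1 hold, and let $K\to\infty$.

(a) If $W\ge K^C$ and $\log W=K^{o(1)}$, then $\mathcal E_1(W,L,K)=K^{-\frac{2r}{d+3-2r}+o(1)}$ for every fixed $L\ge1$.

(b) Let $s\ge1$, $h>0$ and $W=\lceil\exp(K^h)\rceil$. The bound $\mathcal E_s=O\big(K^{-\frac{2r}{d-2r}+\eta}\big)$ holds for every $\eta>0$, at some depth depending on $\eta$, if and only if
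$$h\ge\frac{2d}{d-2r}\Big(\frac4d\Big)^s .$$

*Proof.* For (a), combine Theorem 2.1(ii) with Theorem 2.2 for ReLU and padding. For (b), the inequality on $h$ says that $K^{hq/4}\ge K^{2/(d-2r)}$. If it holds, the third term of (2.1) is the largest and Theorem 2.1(i) applies. If it fails, the second term exceeds the third by a positive power of $K$. ∎

Both parts of Theorem 2.1 use the same scales. For $G,H\ge1$, set
$$M_1=\min\{G^{2/3}H^{1/3},\ GH^{1/4}\},\qquad M_{j+1}=G^{1/2}M_j^{d/4}.\tag{2.2}$$
Informally, $M_j$ is the highest frequency $M$ at which a head of $j$ layers can reproduce noise of unit size with norm $GM^{d/2}$. Solving the recursion gives
$$M_s=G^{2(q-1)/(d-4)}M_1^q=\min\{G^{1/\alpha}H^{q/3},\ G^{1/\beta}H^{q/4}\}.$$
So the least $G\ge1$ with $M_s\ge N$ is the nondecreasing function
$$\Gamma(N)=\max\{(NH^{-q/3})^\alpha,\ (NH^{-q/4})^\beta,\ 1\}.$$
If $G=\Gamma(N)>1$, then $M_s=N$. Finally, the number $N_*=R_s(W,K)^{-1/r}$ satisfies
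$$N_*^{d/2-r}\,\Gamma(N_*)=K,\qquad1\le N_*\le K^{2/(d-2r)}.\tag{2.3}$$

## 3. Upper bound

We first show that one product layer reduces a target to many targets of lower frequency, which behave like noise. We then build a backbone adapted to such targets. Finally, we apply both steps to the frequency components of a smooth function.

Fix $\eta\in(0,1)$, and let $N$ be large and $H\ge1$. A quantity is *negligible* if it is $O(N^{-A})$ for whichever $A$ we prescribe. Constants may depend on $A$ and $\eta$. We perform a bounded number of steps, each of which amplifies errors by at most a power of $N$. Negligible errors therefore remain negligible.

Let $\mathcal T_P$ be the space of real $2\pi$-periodic trigonometric polynomials of degree at most $P$ in each variable. Let $\mathcal B_P$ be its unit ball for the sup norm. By Bernstein's inequality, this norm is at most twice the maximum over a grid of $CP^d$ points. By comparison of volumes, $\mathcal B_P$ has an $N^{-A}$-net of size $\exp(CP^d\log N)$. On the torus we use the normalized measure.

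**Definition 3.1.** A family $\mathcal F$ is *$(j,\Lambda)$-realizable* if its members are approximated on $Q$, with negligible error, by ReLU networks with the following properties:

- they have depth at most $C$, width at most $N^Ce^{H/2}$ and a common cost $\Lambda'\lessapprox\Lambda$;
- they differ only in their $j$-th layer, counted from the output.

### 3.1. Lowering the frequency by random modulation

The results of this subsection hold in any number $d\ge4$ of variables. The first is a continuous version of the count sketch of Charikar, Chen and Farach-Colton (2002), with products of signs as in Pagh (2013).

Let $1\le M\le P\le N$. Let $(e_i)$ be the real trigonometric orthonormal basis of degree at most $2P$ in one variable. With independent signs $\epsilon_{\nu,i}$, set
$$v(x)=\prod_{\nu=1}^dv_\nu(x_\nu),\qquad v_\nu=P^{-1/2}\sum_i\epsilon_{\nu,i}e_i .$$
Let $\chi_M(x)$ be the average of $e^{i\xi\cdot x}$ over the integer vectors with $\|\xi\|_\infty\le M$. Then
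$$|\chi_M|\le\chi_M(0)=1,\qquad\|\chi_M\|_2\le M^{-d/2},\qquad\|\chi_M*\varphi\|_2\le M^{-d}\|\varphi\|_2 .$$
For $f\in\mathcal B_P$, define the random polynomial
$$T_f=(MP)^{d/2}\,\chi_M*(fv)\in\mathcal T_M .$$

**Lemma 3.1.** We have $f=(P/M)^{d/2}\,\mathbb E[v\,T_f]$. For all $\varphi\in L^2$ and $p\ge2$,
$$\big(\mathbb E|\langle T_f,\varphi\rangle|^p\big)^{1/p}\le p^{d/2}M^{-d/2}\|\varphi\|_2.\tag{3.1}$$
Outside an event of negligible probability, $T_f$ and all the $v_\nu$ are bounded by $\lambda:=C\log^dN$.

*Proof.* Put $Y(g)=P^{d/2}\langle v,g\rangle$. The products $\prod_\nu\epsilon_{\nu,i_\nu}$ are orthonormal. Hence $\mathbb EY(g)^2\le\|g\|_2^2$, and $\mathbb E[P^{d/2}v(x)Y(g)]=g(x)$ for $g\in\mathcal T_{2P}$.

Now $T_f(x)=M^{d/2}Y(g_x)$, where $g_x=f\,\chi_M(x-\cdot)\in\mathcal T_{2P}$ and $g_x(x)=f(x)$. This proves the identity, and it gives $\mathbb ET_f(x)^2\le1$. Similarly, $\langle T_f,\varphi\rangle=M^{d/2}Y(f\cdot(\chi_M*\varphi))$ has second moment at most $M^{-d}\|\varphi\|_2^2$.

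Bonami's inequality states that $\|Y\|_{L^p}\le(p-1)^{d/2}\|Y\|_{L^2}$ for a polynomial $Y$ of degree $d$ in independent signs (O'Donnell, 2014, Theorem 9.21). This gives (3.1). For the last claim, note that $\mathbb Ev_\nu(t)^2\le5$. Apply Bonami's and Markov's inequalities with $p=\log^2N$ at each point of a grid. ∎

**Lemma 3.2.** Let $\mathcal S\subset\lambda\mathcal B_M$ contain $0$ and be $(j,\Lambda)$-realizable. Suppose that $\mathbb P(T_f\notin\mathcal S)$ is negligible, uniformly in $f\in\mathcal B_P$. Then $\mathcal B_P$ is
$$\big(j+1,\ (P/M)^{d/2}(\Lambda+P^2)\big)\text{-realizable}.$$
In particular, this holds whenever $\mathcal B_M$ is $(j,\Lambda)$-realizable.

*Proof.* Replace $v$ by $0$ if one of its factors is not bounded by $\lambda$. Replace $T_f$ by $0$ if it is not in $\mathcal S$. Call the results $v'$ and $T_f'$. Since $v$ and $T_f$ are always bounded by $N^C$, the function $(P/M)^{d/2}\mathbb E[v'T_f']$ differs negligibly from $f$.

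Draw $n=N^C$ independent copies of the signs. Apply Hoeffding's inequality, with a union bound over a net of $\mathcal B_P$ and a grid for $\mathcal T_{3P}$. If $C$ is large, then with probability at least $1-e^{-N}$ the sum
$$\Big(\frac PM\Big)^{d/2}\frac1n\sum_{i=1}^nv'^{(i)}\,T_f'^{(i)}\tag{3.2}$$
differs negligibly from $f$, simultaneously for all $f$ in the net. Fix such a sample. A general $f$ is first rounded to the net.

By Bernstein's inequality, each factor of a nonzero $v'^{(i)}$ has second derivative at most $4\lambda P^2$. By Proposition 2.1(iii) and (iv), $v'^{(i)}$ is computed with negligible error at cost $\lessapprox P^2$. This network does not depend on $f$.

Compute each $T_f'^{(i)}$ by a copy of the network for $\mathcal S$. Equalize the depths by padding, multiply with one new hidden layer, and form (3.2). The layer that depends on $f$ is now the $(j+1)$-th from the output. The width has grown by a factor $N^C$, and the cost is as claimed.

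For the last assertion, take $\mathcal S=\lambda\mathcal B_M$. ∎

**Lemma 3.3.** Let $1\le P\le N$. Every element of $\mathcal B_P$ is computed, with negligible error, by a ReLU network of bounded depth, width $N^C$ and cost $\lessapprox N^\eta P^{d/2}$.

*Proof.* Take $H=1$. The space $\mathcal T_1$ has a fixed finite basis of products of smooth univariate functions, so $\mathcal B_1$ is $(1,1)$-realizable. Put $P_0=1$ and $P_{i+1}=\min\{P,N^{\eta/2}P_i\}$. Since $d\ge4$, we have $P_{i+1}^2\le N^\eta P_i^{d/2}$. By Lemma 3.2 and induction, $\mathcal B_{P_i}$ is $(i+1,N^\eta P_i^{d/2})$-realizable. The sequence reaches $P$ in at most $\lceil2/\eta\rceil$ steps. ∎

### 3.2. Construction of the backbone

Each feature will be a product of two factors. One is concentrated near $m$ parallel hyperplanes. The other is an arbitrary trigonometric polynomial in the four variables $\bar x=(x_1,\dots,x_4)$, and the width is spent on listing these polynomials. We expand the target in such features by the inversion formula for the Radon transform, which Ongie et al. (2020) used for shallow networks.

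Let $\rho\in C_c^\infty(\mathbb R)$ be even and equal to $1$ on $[-3\sqrt d,3\sqrt d]$. Let $\omega$ be uniform on the unit sphere, and put
$$\tilde\psi(t)=c_d\int|\tau|^{d-1}\rho(\tau)e^{i\tau t}\,d\tau .$$
By polar coordinates, we can choose $c_d$ so that $\Phi(x)=\mathbb E\,\tilde\psi(\omega\cdot x)$ has Fourier transform $\rho(\|\xi\|_2)$. Two integrations by parts give $|\tilde\psi(t)|\le C(1+|t|)^{-2}$.

Let $\psi$ be real and even, with $\hat\psi\in C_c^\infty$ equal to $1$ on the support of $\rho$. Then $\psi*\tilde\psi=\tilde\psi$. Fix also a smooth cutoff $\zeta$ that equals $1$ on $Q$ and is supported in $(-\pi,\pi)^d$.

Let $N^c\le P\le N$ and $1\le m\le2P$. Split $[-2\sqrt dP,2\sqrt dP]$ into $m$ intervals of length $\Delta=4\sqrt dP/m\ge1$. Draw independently $\omega$, signs $\epsilon_i$, and a uniform point $b_i$ in the $i$-th interval. We write $\mathbb E_u$ for the expectation over these variables, and set
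$$u(x)=\sum_{i=1}^m\epsilon_i\psi(P\omega\cdot x-b_i),\qquad\tilde u(y)=\Delta\sum_{i=1}^m\epsilon_i\tilde\psi(P\omega\cdot y-b_i).$$
Since $\Delta\ge1$, we have $|u|\le C$. By Proposition 2.1(iii), $u$ is computed with negligible error at cost $CmP$.

Let $\chi$ be a trigonometric polynomial in four variables, of degree at most $P$, with $|\chi|\le\chi(0)=1$. For $T\in\mathcal T_P$ and $z\in\mathbb R^4$, define
$$S_T(z)=P^d\int_{\mathbb R^d}T(y)\,\zeta(y)\,\chi(z-\bar y)\,\tilde u(y)\,dy .$$
This is a trigonometric polynomial whose degree does not exceed that of $\chi$.

**Lemma 3.4.**

(i) On $Q$, we have $T(x)=\mathbb E_u[u(x)S_T(\bar x)]$ up to a negligible multiple of $\|T\|_\infty$.

(ii) If $m=1$ and $\chi=1$, then $\mathbb E_u|S_T|\le CP^{(d+1)/2}\|T\|_\infty$.

(iii) Let $\chi$ be the kernel $\chi_M$ in four variables, with $1\le M\le P$. Let $T$ be random and independent of $u$, and let it satisfy (3.1) with $P$ in place of $M$. Then, outside an event of negligible probability,
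$$\mathbb E_u\|S_T\|_\infty\lessapprox P^{(d+1)/2}m^{-1/2}M^{-2}.\tag{3.3}$$

*Proof.* (i) The signs remove the cross terms, so
$$\mathbb E[u(x)\tilde u(y)\mid\omega]=\int_{|b|\le2\sqrt dP}\psi(P\omega\cdot x-b)\,\tilde\psi(P\omega\cdot y-b)\,db .$$
We have $|P\omega\cdot x|\le\sqrt dP$, and $\psi$ is a Schwartz function. So the integral equals $\tilde\psi(P\omega\cdot(x-y))$ up to a negligible error.

Hence $\mathbb E_u[u(x)S_T(\bar x)]$ is, up to a negligible multiple of $\|T\|_\infty$, the value at $x$ of the convolution of $P^d\Phi(P\,\cdot)$ with
$$F(y)=\zeta(y)\,T(y)\,\chi(\bar x-\bar y).$$
The function $F$ is $\zeta$ times a trigonometric polynomial with frequencies in $\|\xi\|_2\le2\sqrt dP$. The convolution leaves the frequencies $\|\xi\|_2\le3\sqrt dP$ unchanged, and $\hat\zeta$ decays rapidly. Its value is therefore $F(x)=T(x)$, with an error of the same kind.

(ii) Put $F=\zeta T$. We use Plancherel's theorem in the variable $b$, the bound $|\hat{\tilde\psi}(\tau)|^2\le C|\tau|^{d-1}$, and polar coordinates. They give
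$$\mathbb E_uS_T^2\le CP^{2d}\Delta\ \mathbb E_\omega\!\int|\tau|^{d-1}|\hat F(P\tau\omega)|^2\,d\tau\le CP^{d+1}\|F\|_2^2 .$$

(iii) The function $\sum_i|\tilde\psi(t-b_i)|$ is bounded by $C$ and has integral at most $Cm$. Hence
$$\int_{\mathbb R}\tilde u(y)^2\,dy_5\le\frac{C\Delta^2m}{P|\omega_5|}\le\frac{CP}{m|\omega_5|}.$$
The factor $\chi_M(z-\bar y)$ does not involve $y_5$; this is where $d\ge5$ is needed. Integrating in the other variables gives
$$\|\zeta(y)\chi_M(z-\bar y)\tilde u(y)\|_{L^2(dy)}\le C\,(P/m)^{1/2}M^{-2}|\omega_5|^{-1/2}.$$
Apply (3.1) to this test function, with $p=\log^2N$, at each of $CM^4$ grid points $z$. For fixed $\omega,b_i,\epsilon_i$ we obtain
$$\big(\mathbb E_T\|S_T\|_\infty^p\big)^{1/p}\lessapprox P^{(d+1)/2}m^{-1/2}M^{-2}|\omega_5|^{-1/2}.$$
Since $\mathbb E|\omega_5|^{-1/2}<\infty$, Minkowski's inequality bounds the $L^p$ norm of $\mathbb E_u\|S_T\|_\infty$ by the right side of (3.3). Markov's inequality completes the proof. ∎

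**Proposition 3.1.** Suppose that $s\ge2$, or that $s=1$ and $H\ge N^4$. Then $\mathcal B_N$ is $\big(s,\ N^{\eta+d/2}\Gamma(N)\big)$-realizable.

*Proof.* **The case $s\ge2$.** Let $G=\Gamma(N)$. If $G=1$, decrease $H$ to $N^{4/q}$. In either case, the scales (2.2) satisfy
$$H^{1/4}\le M_1\le\dots\le M_s=N.$$
Since $M_1\ge G^{2/3}$, we also have $M_1\ge N^c$. Apply Lemma 3.4 with
$$P=M_1,\qquad M^4=\max\{1,H/\log^2N\},\qquad m=\lceil M^2/P\rceil .$$

Consider all products $u(x)S(\bar x)$, where $u$ is as above and $S$ belongs to the ball $\mathcal B_M$ in four variables. They depend on at most $C(m+M^4)\le CM^4$ parameters. So they have a net $\mathcal D$ of negligible mesh with
$$|\mathcal D|\le\exp(CM^4\log N)\le N^Ce^{H/2}.$$
By Lemma 3.3 in four variables and Proposition 2.1(iv), each element of $\mathcal D$ is computed with negligible error, at width $N^C$ and cost
$$\lessapprox N^\eta M^2+mP\lessapprox N^\eta mP.$$
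Place all these networks side by side.

Let $\mathcal S$ be the set of $T\in\lambda\mathcal B_P$ that satisfy (3.3). Let $T\in\mathcal S$. In Lemma 3.4(i), normalize $S_T$ and round each product to $\mathcal D$. This expresses $T$, with negligible error, as a combination of elements of $\mathcal D$ whose coefficients have absolute sum $\mathbb E_u\|S_T\|_\infty$. Only the output layer depends on $T$. The cost is
$$\lessapprox N^\eta P^{d/2}\cdot P^{3/2}m^{1/2}M^{-2}\lessapprox N^\eta P^{d/2}\max\{P^{3/2}H^{-1/2},\ PH^{-1/4}\}\le N^\eta GP^{d/2}.$$
Thus $\mathcal S$ is $(1,N^\eta GM_1^{d/2})$-realizable.

By (3.1) and Lemma 3.4(iii), the family $\mathcal S$ satisfies the hypothesis of Lemma 3.2 for the pair of scales $M_1\le M_2$. Since $M_{j+1}^2=GM_j^{d/2}$, repeated use of that lemma shows that $\mathcal B_{M_j}$ is $(j,N^\eta GM_j^{d/2})$-realizable for $j=2,\dots,s$.

**The case $s=1$.** Here $\Gamma(N)=1$. Apply Lemma 3.1 with $P=N$ and $M^d=N^4/\log^2N$. Consider the products $vT$, where $T\in\lambda\mathcal B_M$ and the factors of $v$ are bounded by $\lambda$. Up to a negligible error, each $f\in\mathcal B_N$ is $(N/M)^{d/2}$ times a convex combination of them.

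These products have a net of size $2^{CN}\exp(CM^d\log N)\le e^{H/2}$. Each has cost $\lessapprox N^{2+\eta}$ by Lemma 3.3. List the net in the backbone. Since $(N/M)^{d/2}\lessapprox N^{d/2-2}$, the claim follows. ∎

### 3.3. Approximation of a smooth function

Let $f\in\mathrm{Lip}_r$. Multiply its extension by $\zeta$ and periodize. By Jackson's theorem, the result is within $CP^{-r}$ of $\mathcal T_P$ for every $P\ge1$. Put $P_0=N^{1-2r/d}$ and $P_i=\min\{2^iP_0,N\}$, stopping when $N$ is reached. Taking differences of successive approximants gives
$$\Big\|f-\sum_{i\ge0}f_i\Big\|_{L^\infty(Q)}\le CN^{-r},\qquad f_0\in C\mathcal B_{P_0},\qquad f_i\in CP_i^{-r}\mathcal B_{P_i}\quad(i\ge1).\tag{3.4}$$

*Proof of Theorem 2.1(i).* Let $H=\log W$ and $N\le N_*$. If $s=1$, the hypothesis and (2.3) give $H\ge N^4$.

Apply Proposition 3.1 at each scale $P_i$. Since $P_i\ge N^{1-2r/d}$, the errors are negligible in terms of $N$. Pad the networks to depth $L$ and add them. Only $\ell_{L-s+1}$ depends on $f$. The width is at most $N^C\sqrt W\le W$, and the error is at most $CN^{-r}$.

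Since $P_0^{d/2}=N^{d/2-r}$ and $\Gamma$ is nondecreasing, the total cost is at most $C_1N^{2\eta+d/2-r}\Gamma(N)$ for some $C_1\ge1$. Choose $N$ by
$$C_1N^{2\eta+d/2-r}=N_*^{d/2-r}.$$
By (2.3), the cost is at most $K$. The error is at most $CR_s^{1-4\eta/(d-2r)}$.

If this $N$ is not large, then $R_s\ge c$ and the zero network suffices. Renaming $\eta$ completes the proof. ∎

**Remark 3.1.** The layers that are not fitted can be generated by independent sampling. This is how the functions $v$ arise in Lemma 3.2. Also, $N^C|\mathcal D|$ uniform draws from $\mathcal D$ contain all its elements with high probability. One sample then serves all targets.

## 4. Lower bound

We measure how strongly a class can correlate with noise at each scale. We bound this quantity for the backbone, and then follow it through the head.

Let $N\ge2$ be a power of two. For a power of two $M\le N$, let $X_M=\{0,1/M,\dots,1\}^d$. Let $I_Mg$ be the piecewise multilinear interpolant of $g$ on $X_M$, and put
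$$D_1g=I_1g,\qquad D_Mg=I_Mg-I_{M/2}g\quad(M\ge2).$$
We identify $D_Mg$ with its vector of values on $X_M$, and we use unnormalized $\ell_p$ norms. As an operator on $\mathbb R^{X_M}$, the map $D_M$ has norm at most $2$ in $\ell_\infty$ and at most $C$ in $\ell_2$. For a class $\mathcal G$, we write
$$w_M(\mathcal G)=w(\{D_Mg:g\in\mathcal G\}).$$

**Lemma 4.1.** For every $j$ and $g\in\mathcal U_j$,
$$\|D_Mg\|_\infty\le CM^{-1},\qquad\|D_Mg\|_1\le CM^{d-2}.$$

*Proof.* The case $M=1$ is trivial. For $M\ge2$, the first bound follows from the Lipschitz property.

Along a coordinate line of $X_M$, the second differences of a convex $1$-Lipschitz function are nonnegative, and their sum telescopes to at most $2/M$. By Proposition 2.2(ii), those of $g$ have absolute sum at most $4/M$.

Let $J_i$ act on $\mathbb R^{X_M}$ by linear interpolation from the coarser grid in the $i$-th variable. It has $\ell_1$ operator norm at most $2$. Each entry of $(1-J_i)g$ is either $0$ or $-\frac12$ times a second difference. Hence $\|(1-J_i)g\|_1\le CM^{d-2}$. Finally,
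$$D_Mg=\sum_{i=1}^dJ_1\cdots J_{i-1}(1-J_i)g .\qquad∎$$

Fix a backbone, and let $K_0$ be its factor in $\kappa$. By Proposition 2.2(i) and induction, its outputs have the form $CK_0h_1,\dots,CK_0h_W$ with $h_i\in\mathcal U_{L-s+1}$. Let $\mathcal G_1$ be the absolutely convex hull of $1,h_1,\dots,h_W$, and let $\mathcal G_{j+1}=\mathcal G_j^+$. Then $\mathcal G_j\subset\mathcal U_{L-s+j}$. The same induction shows that
$$\phi\in CK\,\mathcal G_s\quad\text{for every head with }\kappa(\phi)\le K.\tag{4.1}$$

**Lemma 4.2.** For every power of two $M\le N$,
$$w_M(\mathcal G_1)\lessapprox M^{d/2}\min\{H^{1/2}M^{-3/2},\ H^{1/4}M^{-1}\}.$$

*Proof.* By (G4), it suffices to consider the finite set $Z=\{0,D_M1,D_Mh_1,\dots,D_Mh_W\}$. By Lemma 4.1, a difference $z$ of two elements of $Z$ satisfies
$$\|z\|_2^2\le\|z\|_1\|z\|_\infty\le CM^{d-2}\|z\|_\infty\le CM^{d-3}.\tag{4.2}$$
The first bound follows from (G1).

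For the second, let $k\le H$. Lemma 2.2 covers $Z$ by $\exp(Ck\log^22N)$ subsets of $\ell_\infty$-diameter at most $2k^{-1/2}$. By (4.2), their Euclidean diameter is at most
$$CM^{d/2-1}k^{-1/4}\le CM^{d/2-1}H^{1/4}/\sqrt k .$$
For $k>H$, cover $Z$ by its at most $e^{Ck}$ points. Now apply Lemma 2.1(ii) with $B=CM^{d/2-1}H^{1/4}$. ∎

**Lemma 4.3.** Let $G\ge1$, and let $M_j$ be given by (2.2). For $1\le j\le s$ and every power of two $M\le N$,
$$w_M(\mathcal G_j)\lessapprox G^{-1}\max\{M,M_j\}^{d/2}.\tag{4.3}$$

*Proof.* The minimum in Lemma 4.2 is at most $1/G$ when $M\ge M_1$. The whole bound in that lemma increases with $M$. This gives (4.3) for $j=1$.

Assume (4.3) for some $j<s$. Fix a power of two $P\le N$ and an integer $k\ge1$. Apply Lemma 2.1(i) at every scale $M\le P$, and take the common refinement. This splits $\mathcal G_j$ into at most $\exp(Ck\log^22N)$ parts, with a single part if $k=1$. For $g,g'$ in the same part and all $M\le P$,
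$$\|D_M(g-g')\|_\infty\lessapprox\frac{\max\{M,M_j\}^{d/2}}{Gk},\qquad\|D_M(g-g')\|_2\lessapprox\frac{\max\{M,M_j\}^{d/2}}{G\sqrt k}.$$

On $X_P$, write $g-g'=u+v$. Here $u$ is the sum of the $D_M(g-g')$ with $M\le\min\{M_j,P\}$, and $v$ is the sum of those with $M_j<M\le P$. Interpolation from $X_M$ to $X_P$ has norm $1$ in $\ell_\infty$ and at most $C(P/M)^{d/2}$ in $\ell_2$. Therefore
$$\|u\|_\infty\lessapprox\frac{M_j^{d/2}}{Gk}=\frac{M_{j+1}^2}{G^2k},\qquad\|v\|_2\lessapprox\frac{P^{d/2}}{G\sqrt k}.$$

We have $g_+-g'_+=\theta u+\theta v$ for some function $\theta$ with values in $[0,1]$. Put $z=D_P(g_+-g'_+)$. Then
$$\|z\|_2^2=\langle z,D_P(\theta u)\rangle+\langle z,D_P(\theta v)\rangle\le2\|z\|_1\|u\|_\infty+C\|z\|_2\|v\|_2 .$$
Lemma 4.1 gives $\|z\|_1\le CP^{d-2}$. Hence
$$\|z\|_2\lessapprox\frac{P^{d/2-1}M_{j+1}+P^{d/2}}{G\sqrt k}\le\frac{2\max\{P,M_{j+1}\}^{d/2}}{G\sqrt k}.$$
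Apply Lemma 2.1(ii) to $\{D_Pg_+:g\in\mathcal G_j\}$, and then (G4). This proves (4.3) for $j+1$. ∎

*Proof of Theorem 2.1(ii).* We first claim that
$$w_N(\mathcal G_s)\lessapprox N^{d/2}/\Gamma(N).\tag{4.4}$$
If $\Gamma(N)>1$, this is Lemma 4.3 with $G=\Gamma(N)$, because then $M_s=N$. If $\Gamma(N)=1$, it follows from Lemma 2.2 and (G2).

We use sums of bumps as targets, as do Jiao et al. (2023) and Maiale et al. (2025). Let $\varphi$ be smooth and supported in $(-\frac12,\frac12)^d$, with $\varphi(0)=1$. Let $Y=X_N\setminus X_{N/2}$, so that $|Y|\ge cN^d$. For independent signs $\epsilon=(\epsilon_y)_{y\in Y}$, put
$$f_\epsilon(x)=c_0N^{-r}\sum_{y\in Y}\epsilon_y\,\varphi(N(x-y)).$$
For small $c_0$, this function belongs to $\mathrm{Lip}_r$. It vanishes on $X_{N/2}$, so $D_Nf_\epsilon=c_0N^{-r}\epsilon$ on $Y$.

Suppose that some head with $\kappa(\phi)\le K$ achieves $\|f_\epsilon-\phi\|_\infty\le c_0N^{-r}/4$. Then
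$$\sum_{y\in Y}\epsilon_y\,D_N\phi(y)\ge\tfrac12c_0N^{-r}|Y|\ge cN^{d-r}.$$
By (4.1), (4.4), (G5) and Markov's inequality, the probability of this event is
$$\lessapprox\frac K{N^{d/2-r}\,\Gamma(N)}\le\Big(\frac{N_*}N\Big)^{d/2-r}\qquad\text{for }N\ge N_*,$$
where the last step uses (2.3).

Let $N$ be the least power of two above $C_2N_*\log^{C_3}K$. Since $\log N_*\le C\log K$, we can choose first $C_3$ and then $C_2$ so that the probability is at most $\delta$.

This estimate holds for every backbone. Average it over the distribution of the backbone. Then some fixed choice of $\epsilon$ allows error at most $c_0N^{-r}/4$ with probability at most $\delta$. Since $N^{-r}\ge R_s/(C\log^CK)$, the theorem follows. ∎

## 5. Upper bound for one uniformly sampled layer

To prove Theorem 2.2, we express the function $\psi$ of Section 3.2 through $\sigma$. This is a ridgelet representation; see Sonoda and Murata (2017). We include a proof because we need to control the biases.

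**Lemma 5.1.** Let $\sigma$ be Lipschitz and non-affine. Then $\psi(t)=\int\sigma(at+b)\,d\mu(a,b)$ for a signed measure $\mu$ supported in $\{|a|\le C\}$, with $\int(1+|b|)^p\,d|\mu|<\infty$ for all $p$.

*Proof.* Put $\psi_0(t)=\psi(t)-\frac12\psi(t/2)$. Then $\psi(t)=\sum_{j\ge0}2^{-j}\psi_0(2^{-j}t)$, so it suffices to represent $\psi_0$. Its Fourier transform vanishes near the origin. Hence $\psi_0=\operatorname{Re}\psi_1$, where $\psi_1(t)=\int\Psi(\tau)e^{i\tau t}\,d\tau$ for some $\Psi\in C_c^\infty(0,\infty)$.

The function $\sigma$ is real and is not a polynomial. So the support of its distributional Fourier transform meets $(0,\infty)$. Choose $\vartheta\in C_c^\infty(0,\infty)$ with $\int\sigma\hat\vartheta=1$, and set
$$k(a,b)=\int\vartheta(\xi)\,\xi\,\Psi(a\xi)\,e^{-i\xi b}\,d\xi .$$
This function has compact support in $a>0$. It decays rapidly in $b$, uniformly in $a$. The substitution $\tau=a\xi$ gives
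$$\int k(a,y-at)\,da=\hat\vartheta(y)\,\psi_1(t).$$
Integrating against $\sigma(y)$ yields $\iint\sigma(at+b)\,k(a,b)\,db\,da=\psi_1(t)$. Take real parts. ∎

*Proof of Theorem 2.2.* Apply Lemma 3.4(i) and (ii) to each term of (3.4), and insert Lemma 5.1. Discarding the part of $\mu$ with $|b|>N$ causes a negligible error. We obtain a measure $\nu$ on $[-\Lambda,\Lambda]^{d+1}$, with $\Lambda=CN$, such that
$$\Big\|f-\int\sigma(w\cdot x+b)\,d\nu(w,b)\Big\|_\infty\le CN^{-r}.$$
Its total variation is at most
$$CP_0^{(d+1)/2}+C\sum_{i\ge1}P_i^{(d+1)/2-r}\le CN^{(d+1)/2-r}.$$

Divide $[-\Lambda,\Lambda]^{d+1}$ into at most $N^C$ equal cubes of side at most $N^{-d}$. The probability that one of them contains no sampled point is at most $N^C\exp(-W/N^C)$. This is at most $e^{-\sqrt W}$ once $W$ exceeds a suitable power of $N$. The event does not depend on $f$.

Move the mass of each cube to a sampled point inside it. This adds at most $CN^{-r}$ to the error. The resulting network satisfies
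$$\kappa(\phi)\le(d+1)\Lambda\cdot CN^{(d+1)/2-r}\le C_4N^{(d+3)/2-r}.$$
Choose $N$ so that the right side equals $K$. ∎

## 6. Conclusions

We have determined how the norm constraint, the width and the position of the earliest fitted layer together control the approximation of $\mathrm{Lip}_r$. The upper and lower bounds come from the same recursion (2.2). The backbone sets its initial value through $\log W$ alone. Each layer after the earliest fitted one advances it by one step.

Three cases are not settled here.

- For $s=1$ we know the exponent at subexponential width, and the width at which the Rademacher exponent is reached. In between, the construction of Section 3.2 handles targets that behave like noise, but we do not know whether $R_1$ is attained for the worst target.
- The lower bound covers networks that use only $\sigma$. For such networks with a general $\sigma$, we have matched it only in the setting of Theorem 2.2.
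- The ranges $d\le4$ and $r\ge d/2$ are not treated, and we have not optimized the power in the condition $W\ge K^C$.
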